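# A Short Proof of the Generalization Bound for Personalized Federated Learning via Variational Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Zhang et al. (2022) bounds the averaged Hellinger error of pFedBayes, a personalized federated learning model whose prior is learned from the data. This paper gives a short, self-contained proof. We place a finite grid on the clients' variational means and standard deviations and apply Jensen's inequality. The resulting bound holds for all local distributions at once, so the learned prior never has to be analyzed. One second-moment estimate for the network controls both the rounding error and the optimal value of the objective. The proof also gives a bound in expectation, and it removes one of the theorem's three error terms and one of its three assumptions.

## 1. Introduction

Personalized federated learning fits one model per client while letting the clients share information through a server. In pFedBayes (Zhang et al., 2022), every client holds a Gaussian distribution over the weights of a neural network, and the server learns a Gaussian that acts as their common prior. The main theorem of that paper bounds the averaged generalization error by two estimation terms and one approximation term.

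The original proof has four ingredients:

1. a testing-based bound on an integrated likelihood ratio, imported from Pati et al. (2018);
2. the Donsker–Varadhan formula;
3. the exact solution of the server's problem;
4. a perturbation bound for Gaussian networks, imported from the supplement of Bai et al. (2020).

Most of the work lies in the two imported results. Moreover, the first concerns a prior fixed in advance, whereas the server's distribution depends on the data, so its use needs a further argument. One may ask whether the prior has to enter the analysis at all.

In this paper, we show that it does not. A mean-field Gaussian on $T$ weights is described by $2T$ numbers, and it suffices to discretize them.

### 1.1 Main Contributions

We prove Theorem 1 of Zhang et al. (2022) without any of the four ingredients above. The probabilistic tools are Jensen's inequality, Markov's inequality, and the formulas for the moment generating function and KL divergence of Gaussians. Apart from optimality, we use only that the KL divergence to the learned prior is nonnegative.

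The argument also gives slightly more. The error is bounded in expectation, uniformly in the number of clients. The term $\varepsilon_n^2$, which carries an extra factor $\log^{2\delta}n$, is unnecessary, and so is Assumption 3 of the original paper.

### 1.2 Related Works

**Bayesian federated learning.** Zhang et al. (2023) restate the theorem with the same two lemmas as Zhang et al. (2022), and extend it to sparse and clustered models. Kim and Hospedales (2025) adapt the Donsker–Varadhan argument to a hierarchical model.

**Variational inference.** For a fixed prior and a tempered likelihood, Alquier and Ridgway (2020) avoid tests by using fractional moments of the likelihood ratio. Chérief-Abdellatif (2020) applies that approach to deep networks. Our comparison with a narrow Gaussian around the best network follows these works, Bai et al. (2020) and Zhang et al. (2022). For learned priors, Ohn et al. (2026) impose a Rényi-type entropy condition on the candidate priors, in a framework that excludes the untempered likelihood. We discretize the local distributions instead of the priors.

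**Discretization.** Summing Hellinger affinities over a discrete list is the classical method of Barron and Cover (1991). Barron et al. (2008) extend it to continuous parameters through covers. Gridding network weights by a layerwise Lipschitz bound is also standard (Schmidt-Hieber, 2020). We couple different Gaussians through the reparameterization of Kingma and Welling (2014), which Chérief-Abdellatif et al. (2019) use to obtain Lipschitz bounds in the variational parameters. Our contribution is to combine these devices so that the learned prior drops out and only second moments of the weights are needed.

## 2. Personalized Bayesian Federated Learning Model

There are $N$ clients. Client $i$ observes a sample $D^i$ of $n$ i.i.d. pairs with law $P^i$, where

$$
y^i_j=f^i(x^i_j)+\sigma_\varepsilon e^i_j,\qquad x_j^i\in\mathbb R^{s_0},\quad e^i_j\sim\mathcal N(0,I_k),
$$

and the noise is independent of the inputs. The model $f_\theta$ is a fully connected network with $L\ge1$ hidden layers, activation $\sigma(\cdot)$ and an affine output layer. The vector $\theta\in\mathbb R^T$ lists its weights and biases. Replacing $f^i$ by $f_\theta$ gives the law $P^i_\theta$.

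Write $|\cdot|$ for the Euclidean norm and $X$ for a generic input of client $i$. The log-likelihood ratio and the squared Hellinger distance are

$$
l^i_n(\theta)=\log\frac{p^i(D^i)}{p^i_\theta(D^i)},\qquad
d^2(P^i_\theta,P^i)=\mathbb E_X\Big[1-e^{-|f_\theta(X)-f^i(X)|^2/(8\sigma_\varepsilon^2)}\Big].
$$

For a constant $\zeta\ge1$, the two-level problem of pFedBayes is equivalent to minimizing

$$
\Phi(q,w)=\frac1N\sum_{i=1}^N\Big[\int_\Theta l^i_n\,dq^i+\zeta\,\mathrm{KL}(q^i\|w)\Big] \tag{1}
$$

jointly over the local distributions $q^i\in\mathcal Q$ and the global distribution $w\in\mathcal Q_w$. Both families consist of mean-field Gaussians.

Zhang et al. (2022, Section 2 and Remark 1) assume that the parameters are bounded by a constant $B>0$, and their variances by $B^2$. Since a Gaussian has unbounded support, this can be read in two ways, and we cover both.

- **(a)** Members of $\mathcal Q$ have means in $[-B,B]$ and variances at most $B^2$, and $\Theta=\mathbb R^T$.
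- **(b)** Members of $\mathcal Q$ are unrestricted, and $\Theta=[-B,B]^T$.

The family $\mathcal Q_w$ may be restricted as in (a) or unrestricted.

Let $(\hat q,w^\star)$ be a minimizer of (1), measurable in the data. More generally, we allow any measurable choice whose objective is within $1$ of the infimum, so the minimum need not be attained.

## 3. Theoretical Analysis

This section states two lemmas and derives the theorem from them. The lemmas are proved in Appendix A.

**Assumption 1.** All hidden layers have the same width $M\ge2$.

**Assumption 2.** The activation satisfies $|\sigma(s)-\sigma(t)|\le|s-t|$.

The original analysis inherits the input domain $[-1,1]^{s_0}$ from Bai et al. (2020). We need only the weaker condition that $\mathbb E(1+\|X\|_\infty)^2\le\kappa^2$ for every client. The quantities $B,\sigma_\varepsilon,\sigma(0),k,\kappa$ are fixed, while $N,s_0,L,M$ may vary with $n$.

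The error terms are those of the original theorem:

$$
r_n=\frac{(L+1)T}{n}\log M+\frac Tn\log\Big(s_0\sqrt{n/T}\Big),\qquad
\varepsilon_n^2=r_n\log^{2\delta}n\quad(\delta>1),
$$

$$
\xi^i_n=\inf_{\|\theta\|_\infty\le B}\|f_\theta-f^i\|_\infty^2,\qquad
\bar\xi_n=\frac1N\sum_{i=1}^N\xi^i_n .
$$

We may assume $\bar\xi_n<\infty$. The quantity to be bounded is

$$
\mathcal R=\frac1N\sum_{i=1}^N\int_\Theta d^2(P^i_\theta,P^i)\,d\hat q^i(\theta).
$$

The grid will have $J$ points per coordinate, where

$$
c=4B+4+|\sigma(0)|,\qquad \Lambda=\sqrt k\,s_0M^Lc^{L+1},\qquad J=\lceil n\kappa B\Lambda/\sigma_\varepsilon\rceil. \tag{2}
$$

The first lemma bounds the error of every local distribution by its fit to the data. It involves no prior.

**Lemma 1.** *Let $a=(n+1)/(2n)$. For each client there is a random variable $Z_i\ge0$ with $\mathbb EZ_i\le 2T\log J+T$ such that, simultaneously for all $q\in\mathcal Q$,*

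$$
n\int_\Theta d^2(P^i_\theta,P^i)\,dq\le a\int_\Theta l^i_n\,dq+Z_i .
$$

The second lemma provides a feasible point with a small objective.

**Lemma 2.** *There are $\tilde q^i\in\mathcal Q$ and $\tilde w\in\mathcal Q_w$, not depending on the data, such that*

$$
\mathbb E\,\Phi(\tilde q,\tilde w)\le n\bar\xi_n/\sigma_\varepsilon^2+1+\zeta T(1+\log J).
$$

Together they give the main theorem.

**Theorem 1.** *In the setting above, there is a constant $K$, depending only on $B,\sigma_\varepsilon,\sigma(0),k,\kappa$, such that for $n\ge9k^2$,*

$$
\mathbb E\,\mathcal R\le K\zeta r_n+\bar\xi_n/\sigma_\varepsilon^2 . \tag{3}
$$

*Consequently, for every constant $\zeta\ge1$, every $C\ge0$ and any diverging sequences $C',C''$, with probability tending to one,*

$$
\frac1N\sum_{i=1}^N\int_\Theta d^2(P^i_\theta,P^i)\,d\hat q^i(\theta)\le C\varepsilon_n^2+C'r_n+\frac{C''}{N\zeta}\sum_{i=1}^N\xi^i_n . \tag{4}
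$$

*Proof.* Let $\bar Z$ be the average of the $Z_i$. Lemma 1, the inequality $\mathrm{KL}\ge0$ and the choice of $(\hat q,w^\star)$ give

$$
n\mathcal R\le a\,\Phi(\hat q,w^\star)+\bar Z\le a\big(\Phi(\tilde q,\tilde w)+1\big)+\bar Z .
$$

Take expectations and apply Lemma 2. Since $a\le1$ and $T\ge2$,

$$
\mathbb E\,\mathcal R\le(\zeta+2)\frac Tn(1+\log J)+\bar\xi_n/\sigma_\varepsilon^2 . \tag{5}
$$

To compare this with $r_n$, put $\Gamma=s_0M^{L+1}$. Since $c^{L+1}\le\Gamma^{\log_2c}$, definition (2) gives $1+\log J\le K_0\log(n\Gamma)$, where $K_0$ depends only on the fixed quantities. Each of the three summands in

$$
T=M(s_0+1)+(L-1)M(M+1)+k(M+1)
$$

is at most $k\Gamma$. Hence, for $n\ge9k^2$,

$$
r_n=\frac T{2n}\log\frac{n\Gamma^2}{T}\ge\frac T{2n}\log\frac{n\Gamma}{3k}\ge\frac T{4n}\log(n\Gamma).
$$

This proves (3) with $K=12K_0$. By Markov's inequality, (4) fails with probability at most $\zeta\max\{K/C',\,1/(\sigma_\varepsilon^2C'')\}$, which tends to zero. ∎

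Inequality (4) is Theorem 1 of Zhang et al. (2022), now with $C=0$ allowed. In their application to Hölder functions, $\xi^i_n\le C_0T^{-2\beta/d}$ and $T\asymp n^{d/(2\beta+d)}$. For fixed $L$ and $s_0$, inequality (3) then gives $\mathbb E\mathcal R=O(n^{-2\beta/(2\beta+d)}\log n)$.

The next two remarks explain why the setting must be read as above. The proof does not use them.

**Remark 1.** The parameter $\zeta$ is a constant, as Zhang et al. (2023) state explicitly. Our proof also permits $\zeta=o(\min\{C',C''\})$, but (4) cannot hold uniformly in $\zeta$.

To see this, take a fixed architecture under (a) and two clients with the same input law and $f^1\equiv B$, $f^2\equiv-B$. Then $\bar\xi_n=0$, and for every $\theta$ the two squared Hellinger distances sum to at least $\gamma=1-e^{-B^2/(8\sigma_\varepsilon^2)}$. For fixed data, $l_n^i$ is bounded below, and the objective at $q^1=q^2=w$ does not depend on $\zeta$. Thus $\mathrm{KL}(\hat q^i\|w^\star)\to0$ as $\zeta\to\infty$, and Pinsker's inequality gives $\liminf_{\zeta\to\infty}\mathcal R\ge\gamma/2$ for every $n$.

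**Remark 2.** The original boundedness assumption cannot simply be dropped. Take $N=s_0=k=L=1$, activation $\sin$, $f^1\equiv0$ and uniform inputs on $[-1,1]$. Almost surely the inputs are linearly independent over $\mathbb Q$. Put $\alpha=\sigma_\varepsilon+\max_j|y_j|$. By Kronecker's theorem, the network $\alpha\sin(bx)$ fits the data arbitrarily well for suitable, arbitrarily large $b$.

Narrow Gaussians $q^1=w$ around these networks approach the infimum of the unrestricted problem, while their error stays above a positive absolute constant. The infimum itself is not attained, because the output bias has positive variance.

## 4. Conclusions

The generalization bound of pFedBayes follows from a grid on the variational parameters and a comparison with one feasible point. The global distribution matters only through the objective value at that point. In particular, the same bound holds if the server's distribution is frozen at $\mathcal N(0,B^2I_T)$, so the bound by itself does not measure the benefit of learning the prior.

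## Appendix A. Proof of Lemmas

Let $V=[-B,B]^{2T}$ and $h=B/J$. Draw a single $g\sim\mathcal N(0,I_T)$, independent of the data. For $v=(\mu,\tau)\in V$, set

$$
\theta_v=\mu+\tau\odot g,
$$

where $\odot$ is the coordinatewise product. The laws of the $\theta_v$ include every member of $\mathcal Q$ under (a), and every point mass in $[-B,B]^T$. Write $\|Y\|_g=(\mathbb E_g|Y|^2)^{1/2}$. A plain $\mathbb E$ denotes expectation over the data.

Both proofs use the following estimate, which is proved in Section A.3.

**Lemma A.1.** *If $v,v'\in V$ and $\|v-v'\|_\infty\le h$, then for every $x$,*

$$
\|f_{\theta_v}(x)-f_{\theta_{v'}}(x)\|_g\le\Lambda h\,(1+\|x\|_\infty).
$$

Fix a client and drop its index. Put $u_v=(f_{\theta_v}-f)/\sigma_\varepsilon$ and $\eta(x)=(1+\|x\|_\infty)/(\kappa n)$. By Lemma A.1 and (2), whenever $\|v-v'\|_\infty\le h$,

$$
\|u_v(x)-u_{v'}(x)\|_g\le\eta(x),\qquad \mathbb E_X\,\eta(X)^2\le n^{-2}. \tag{A.1}
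$$

### A.1 Proof of Lemma 1

Let $S=\sum_j|e_j|^2$, and define

$$
H(v)=\mathbb E_g\,d^2(P_{\theta_v},P),\qquad
\ell(v)=\mathbb E_g\,l_n(\theta_v)=\frac12\sum_{j=1}^n\|e_j-u_v(x_j)\|_g^2-\frac S2 .
$$

**One point.** For $u\in\mathbb R^k$ and a standard Gaussian vector $e$, the mean of $\exp(\langle e,u\rangle/2-|u|^2/4)$ is $\exp(-|u|^2/8)$. The observations are independent, so for every $\theta$,

$$
\mathbb E\exp(-l_n(\theta)/2)=\big(1-d^2(P_\theta,P)\big)^n\le \exp(-nd^2(P_\theta,P)).
$$

Jensen's inequality in $g$ therefore gives, for every $v\in V$,

$$
\mathbb E\exp\big(nH(v)-\ell(v)/2\big)\le\mathbb E_g\mathbb E\exp\big(nd^2(P_{\theta_v},P)-l_n(\theta_v)/2\big)\le1. \tag{A.2}
$$

**The grid.** Divide $V$ into $J^{2T}$ cubes of side $2h$, and let $G$ be the set of their centers. Put

$$
U=\log\Big(1+\sum_{v'\in G}\exp\big(nH(v')-\ell(v')/2\big)\Big)\ge0.
$$

Then $nH(v')\le\ell(v')/2+U$ for all $v'\in G$. Jensen's inequality and (A.2) give $\mathbb EU\le\log(1+J^{2T})\le2T\log J+1$.

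**Rounding.** Given $v\in V$, choose $v'\in G$ with $\|v-v'\|_\infty\le h$. The map $u\mapsto1-\exp(-|u|^2/8)$ is $1$-Lipschitz, so (A.1) gives

$$
nH(v)\le nH(v')+1.
$$

The triangle inequality, (A.1) and the bound $(b+\eta)^2\le(1+1/n)b^2+(n+1)\eta^2$ give

$$
\ell(v')\le2a\,\ell(v)+W,\qquad W=\frac S{2n}+\frac{n+1}2\sum_{j=1}^n\eta(x_j)^2 .
$$

Here $W\ge0$ does not depend on $v$, and $\mathbb EW\le k/2+1$. With $Z=U+1+W/2$, we obtain

$$
nH(v)\le a\,\ell(v)+Z\qquad\text{for all }v\in V. \tag{A.3}
$$

Since $T\ge2k+2$, we have $\mathbb EZ\le2T\log J+5/2+k/4\le2T\log J+T$.

Under (a), inequality (A.3) is the lemma. Under (b), apply it at $v=(\theta,0)$ and integrate over $\theta\in\Theta$ against $q$, using $Zq(\Theta)\le Z$. ∎

### A.2 Proof of Lemma 2

Let $\theta^*\in[-B,B]^T$ attain the client's approximation error $\xi_n$. It exists because $\theta\mapsto\|f_\theta-f\|_\infty$ is lower semicontinuous. Take

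$$
\tilde q=\mathcal N(\theta^*,h^2I_T),\qquad \tilde w=\mathcal N(0,B^2I_T).
$$

Both are feasible because $h\le B$, and $\tilde w$ is the same for all clients. Their divergence is

$$
\mathrm{KL}(\tilde q\|\tilde w)=\sum_{m=1}^T\Big[\log\frac Bh+\frac{h^2+(\theta^*_m)^2}{2B^2}-\frac12\Big]\le T(1+\log J).
$$

Applying (A.1) to $v=(\theta^*,h\mathbf 1)$ and $v'=(\theta^*,0)$ gives $\|u_v(x)\|_g\le\sqrt{\xi_n}/\sigma_\varepsilon+\eta(x)$. For each $\theta$,

$$
\mathbb E\,l_n(\theta)=\frac n{2\sigma_\varepsilon^2}\,\mathbb E_X|f_\theta(X)-f(X)|^2\ge0.
$$

Hence, under either (a) or (b),

$$
\mathbb E\int_\Theta l_n\,d\tilde q\le\frac n2\,\mathbb E_X\|u_v(X)\|_g^2\le\frac{n\xi_n}{\sigma_\varepsilon^2}+\frac1n .
$$

Add $\zeta$ times the KL bound and average over the clients. ∎

### A.3 Proof of Lemma A.1

Fix $x,v,v'$. For a scalar quantity $Y$ computed by the network, let $Y_v$ and $Y_{v'}$ be its values at $\theta_v$ and $\theta_{v'}$, and define

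$$
[Y]=\max\{\|Y_v\|_g,\|Y_{v'}\|_g\}+\|Y_v-Y_{v'}\|_g/h .
$$

This bracket is subadditive, and Assumption 2 gives $[\sigma(Y)]\le|\sigma(0)|+[Y]$. Every weight or bias $\omega$ satisfies $[\omega]\le2B+2$.

If $Y$ is an input to the layer containing $\omega$, then $Y$ and $\omega$ depend on disjoint coordinates of $g$, so the norms of their products factor. The identity

$$
\omega_vY_v-\omega_{v'}Y_{v'}=(\omega_v-\omega_{v'})Y_v+\omega_{v'}(Y_v-Y_{v'})
$$

then gives $[\omega Y]\le[\omega][Y]$.

Consequently, a neuron with $s$ inputs, each with bracket at most $t$ for some $t\ge1$, has bracket at most

$$
|\sigma(0)|+(2B+2)(st+1)\le cst.
$$

The coordinates of $x$ have bracket at most $1+\|x\|_\infty$, and the $L+1$ layers have $s_0,M,\dots,M$ inputs. Each output coordinate therefore has bracket at most $c^{L+1}s_0M^L(1+\|x\|_\infty)$. Summing the squared differences over the $k$ outputs proves the lemma. ∎
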